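# Power indices for plurality-voting ensembles in linear and near-linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarpe, Georgakopoulos and Gionis model an ensemble of $n$ classifiers under plurality voting with random tie-breaking as a cooperative game. With $\ell$ classes, they compute the Banzhaf values of one vote profile in time $O(n\ell^2)$. They compute the Shapley values in time $O(n^3\ell)$, or in roughly quadratic time with fast polynomial multiplication. We compute the exact Banzhaf values in time $O(n\log^2\ell)$ and the exact Shapley values in time $O(n\min\{\ell2^\ell,\,n\log n\})$. Exact Shapley values therefore take *linear time for every fixed number of classes*, which was known only for two classes. For any number of classes, we compute the Shapley values deterministically to relative error $2^{-b}$ in time $\min\{\ell,\sqrt n\}\,b^5\log^{O(1)}n$ after linear preprocessing. Linear time thus suffices for $n^{1/11}$ correct bits, whatever the value of $\ell$. We also give exact algorithms for integer-weighted votes.

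## 1 Introduction

A plurality-voting ensemble predicts the class chosen by the most base classifiers, and draws among the leading classes when there is a tie. The Banzhaf and Shapley values measure how much each classifier helps, by averaging its effect on the accuracy of all sub-ensembles.

Sarpe, Georgakopoulos and Gionis [9] showed that both indices can be computed in polynomial time. For two classes their algorithms run in time linear in the number of votes. For more classes their Shapley algorithms take at least quadratic time in the worst case, already for $\ell=3$. The cost of their Banzhaf algorithm grows polynomially with $\ell$.

We remove most of this gap between the binary and multiclass settings. The table gives the worst-case cost per vote profile. Throughout, $\tilde O$ hides powers of $\log n$.

| Task | [9, Thm. 3.5] | [9], fast multiplication | This paper |
|---|---|---|---|
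| Banzhaf, exact | $O(n\ell^2)$ | $\tilde O(n\ell)$ (remark) | $O(n\log^2\ell)$ |
| Shapley, exact, fixed $\ell$ | $O(n^3)$ | $O(n^2\log n)$ | $O(n)$ |
| Shapley, exact | $O(n^3\ell)$ | $O(n^2\log(\ell n)\log\ell)$ | $O(n\min\{\ell2^\ell,n\log n\})$ |
| Shapley, $n^{1/11}$ bits, any $\ell$ | as for exact | as for exact | $O(n)$ |

The main improvements rest on two ideas. First, a random order of the classifiers is a lattice path, and the game is a signed sum of indicators of faces of boxes. The probabilities of entering and leaving a face must balance. This closes a recurrence with $O(2^\ell)$ states and removes the need to track coalition sizes.

Second, for large $\ell$ we split the Shapley value according to the number $h$ of correct votes in a coalition. The $h$-th term is extremely close to a bounded analytic function of $h$, uniformly in $\ell$. Polylogarithmically many terms therefore determine the sum to any inverse-polynomial accuracy.

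## 2 Related work

The closest work is [9], and we know of no later improvement of its bounds. We use its game, its decomposition by the winning vote count, and its generating polynomials. Its Appendix H also observes that labels with fewer than $h$ votes cannot tie at level $h$, and uses a product tree with a transposed pass. Our Section 4.1 refines these ideas. Sections 4.2 and 4.3 use different methods.

For weighted majority games with quota $q$, Kakimura and Terai [4] compute all Banzhaf and Shapley–Shubik indices in time $O(n+q\log q)$ and $O(nq\log q)$, respectively. Those games have two outcomes and a fixed threshold. Games with few player types [10] can be solved by enumerating count vectors, which here takes time $n^{O(\ell)}$.

Recurrences for multiple binomial sums belong to the theory of holonomic systems [12]. Koyama and Takemura [5] use a differential system of rank $2^d$ for $d$-dimensional Gaussian orthant probabilities. Our recurrence is an explicit discrete system of a similar shape.

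Owen's integral formula [8] has been combined with quadrature for product games [7] and trees [11]. Lyu and Peng [6] use quadrature on dyadic pieces for nearest-neighbor regression. We use the same classical tools. What is new here is the analyticity estimates, which allow us to skip almost all terms of the game.

## 3 Preliminaries

Let $\mathcal D$ be a test set and fix one of its points. Number the labels $1,\dots,\ell$ so that label $1$ is correct. Let $n_j$ classifiers vote for label $j$, and call $\mathbf n=(n_1,\dots,n_\ell)$ the *vote profile*. A coalition $S\subseteq[n]$ has a count vector $x\le\mathbf n$, with $|x|=\sum_jx_j$. Let $\mathcal M(x)$ be the set of labels maximizing $x_j$. The *point-wise game* of [9] is

$$v(S)=v(x)=\begin{cases}1/|\mathcal M(x)|&\text{if }x\neq0\text{ and }1\in\mathcal M(x),\\0&\text{otherwise.}\end{cases}$$

The *Banzhaf value* $\beta_i$ is the mean of $v(S+i)-v(S)$ over uniformly random $S\subseteq[n]-i$. The *Shapley value* $\phi_i$ is the same mean when $S$ is the set of predecessors of $i$ in a uniformly random order. The game $G_{\mathcal D}$ is the average of the point-wise games, and its indices are the averages of theirs. Let $U$ be the set of distinct profiles, up to permuting the incorrect labels.

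**Cost model.** As in [9], reading a vote and performing an arithmetic operation take unit time, and polynomials of degree $s$ are multiplied in time $O(s\log s)$. Without roots of unity, the bounds from Section 4.1 gain a $\log\log$ factor [3]. Theorems 3.2 and 4.7 use only rational arithmetic.

**Theorem 3.1.** *All Banzhaf values of $G_{\mathcal D}$ can be computed exactly in time $O(|U|\,n\log^2\ell+|\mathcal D|n)$. All Shapley values can be computed exactly in time*
$$O\big(|U|\,n\min\{\ell2^\ell,\ n\log n\}+|\mathcal D|n\big).$$

The Shapley bound is linear for fixed $\ell$. It saves a power of $n$ over all the worst-case bounds of [9] whenever $3\le\ell\le(1-\varepsilon)\log_2n$.

Let $d$ be the largest number of distinct nonzero entries in a profile. Since $1+\dots+d\le n$, we have $d\le\min\{\ell,\sqrt{2n}\}$.

**Theorem 3.2.** *For every integer $b\ge1$, a deterministic algorithm computes the Shapley values of all point-wise games with relative error $2^{-b}$, and hence those of $G_{\mathcal D}$ with additive error $2^{-b}$, in time*
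$$\tilde O(|U|\,d\,b^5)+O(|\mathcal D|n).$$
*For $b\le n^{1/11}$ this is $O(|\mathcal D|n)$, with a constant independent of $\ell$.*

Bucket and radix sorting find the profiles, their distinct entries and the set $U$ in time $O(|\mathcal D|n)$. We also tabulate $0!,\dots,n!$ once. It then suffices to treat one profile.

If $n_1=0$, all values are zero. If $n_1=n$, then $\phi_i=1/n$ and $\beta_i=2^{1-n}$. Labels without votes can be deleted. We therefore assume $n_j\ge1$ for all $j$, and $2\le\ell\le n$. We write $\beta_{(j)}$ and $\phi_{(j)}$ for the common values of the classifiers voting for $j$.

## 4 Methods

All proofs are in Appendix B.

### 4.1 Exact values for any number of classes

**Intuition.** At level $h$, only the labels in $J_h=\{j:n_j\ge h\}$ matter, and $\sum_h|J_h|=n$. The expected value of a random coalition therefore has an arithmetic circuit of near-linear size. One gradient of this circuit gives all Banzhaf values.

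Let $G_{a,h}(p)=\Pr[\mathrm{Bin}(a,p)\ge h]$. For $h\ge1$ and $j,k\ge2$, define

$$\tau_k=(1-t)\,G_{n_k,h}(p)+t\,G_{n_k,h+1}(p),$$

$$H_j(p,t)=\Pr[\mathrm{Bin}(n_1,p)=h]\;\frac{\partial\tau_j}{\partial p}\prod_{k\ne1,j}(1-\tau_k),\qquad \Lambda_j(h)=\int_0^1\!\!\int_0^1H_j\,dt\,dp .$$

**Lemma 4.1.** *We have $v=\sum_{h=1}^{n_1}v_h$, where*
$$v_h(x)=\mathbf 1[x_1=h]\int_0^1\prod_{k\in J_h-1}\big(\mathbf 1[x_k<h]+t\,\mathbf 1[x_k=h]\big)\,dt.\tag{1}$$
*For $j\ge2$ we have $n_j\phi_{(j)}(v_h)=-\Lambda_j(h)$. Hence*
$$n_j\phi_{(j)}=-\sum_{h=1}^{n_1}\Lambda_j(h),\qquad n_1\phi_{(1)}=v(\mathbf n)-\sum_{j\ge2}n_j\phi_{(j)}.\tag{2}$$

**Theorem 4.2.** *For one profile, the exact Banzhaf values can be computed in time $O(n\log^2\ell)$, and the exact Shapley values in time $O(n^2\log n)$.*

The circuit argument also handles weighted votes, which [9] leaves open. In that game, $x_j$ is the total weight of the coalition's votes for $j$.

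**Corollary 4.3.** *For positive integer weights with sum $W$ and any number of classes, the exact Banzhaf and Shapley values of a point-wise game can be computed in time $O(W\log^2W)$ and $O(nW\log^2W)$, respectively.*

### 4.2 Exact Shapley values in linear time

**Intuition.** A random order traces a monotone path from $0$ to $\mathbf n$. For the indicator of a set of count vectors, the total Shapley value of label $j$ is the flow into the set minus the flow out of it, along steps in direction $j$. We maintain these flows for the faces of a box while its corner moves one step at a time.

The path visits $x$ with probability $\pi(x)=\prod_j\binom{n_j}{x_j}\big/\binom n{|x|}$. Fix a corner $c\le\mathbf n$ with $c_1\ge1$. For $1\in T\subseteq[\ell]$, define the face

$$F_T(c)=\{x:\ 0\le x\le c,\ \ x_j=c_j\text{ for all }j\in T\}.$$

Put $r_j=n_j-c_j$, $r_T=\sum_{j\in T}r_j$ and $c_T=\sum_{j\in T}c_j$. Define

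$$\mathrm{In}_T(c)=\sum_{x\in F_T(c)}\frac{\pi(x)}{|x|},\qquad \mathrm{Out}_T(c)=\sum_{x\in F_T(c)}\frac{\pi(x)}{n-|x|},$$

except that $\mathrm{Out}_T(c)=0$ when $r_T=0$.

**Lemma 4.4.** *Let $c^h_j=\min\{h,n_j\}$. For $1\le h\le n_1$,*
$$v_h=\sum_{1\in T\subseteq J_h}\frac{(-1)^{|T|-1}}{|T|}\,\mathbf 1_{F_T(c^h)}.$$

**Lemma 4.5.** *For every label $j$,*
$$n_j\,\phi_{(j)}\big(\mathbf 1_{F_T(c)}\big)=\mathbf 1[j\in T]\,c_j\,\mathrm{In}_T(c)-r_j\,\mathrm{Out}_{T+j}(c).\tag{3}$$
*If $r_T>0$, then*
$$r_T\,\mathrm{Out}_T(c)=c_T\,\mathrm{In}_T(c)-\sum_{j\notin T}r_j\,\mathrm{Out}_{T+j}(c).\tag{4}$$

**Lemma 4.6.** *Let $r_i>0$ and $c'=c+e_i$. Then*
$$\mathrm{In}_T(c')=\begin{cases}\dfrac{r_i}{c_i+1}\,\mathrm{Out}_T(c)&\text{if }i\in T,\\[2mm] \mathrm{In}_T(c)+\mathrm{In}_{T+i}(c')&\text{if }i\notin T.\end{cases}\tag{5}$$

Equation (4) gives all outflows from the inflows, and (5) gives the inflows at the next corner. Algorithm 1 in Appendix C alternates the two.

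**Theorem 4.7.** *Algorithm 1 computes the exact Shapley values of one profile with $O(\ell2^\ell n)$ operations, storing $O(2^\ell)$ numbers. The values can also be computed as exact fractions with $2^{O(\ell)}n\log^{O(1)}n$ bit operations.*

Rarely chosen labels need not enter the exponential factor.

**Corollary 4.8.** *Suppose that $k$ labels, including the correct one, receive all but $s$ votes. Then the exact Shapley values of the profile can be computed in time $O(k2^kn+k^2s^2\log n)$.*

### 4.3 High-precision Shapley values for any number of classes

**Intuition.** We evaluate (2) by piecewise interpolation in $t$, $p$ and $h$. This requires bounds at complex arguments, where a product of $\ell$ "probabilities" might be exponentially large. The next lemma rules this out: under a mild complex reweighting, a probability has modulus at most $1+2/n$.

**Lemma 4.9.** *Let $\Gamma\ge\max\{1,\ln n\}$. Let $Y\ge0$ be a random variable with $\mathbb Ee^Y\le e^\Gamma$, and let $\Delta$ be a complex random variable with $|\Delta|\le Y/(20\Gamma)$. Then $\rho=e^\Delta/\mathbb Ee^\Delta$ is well defined, $|\rho|\le2e^Y$, and $\mathbb E|\rho|\le2$. Every random variable $\chi\in[0,1]$ satisfies*
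$$|\mathbb E[\rho\chi]|\le1+2/n .$$

Let $m=\max_jn_j$, and let $L\ge\max\{1,\ln n\}$ be an integer. Note that $\Lambda_j(h)$ depends on $j$ only through $n_j$, so there are at most $d$ values per level.

**Lemma 4.10.** *For a given $1\le h\le m$, all values $\Lambda_j(h)$ can be computed within $2^{-L}$ in time $\tilde O(dL^3)$.*

**Lemma 4.11.** *There is an absolute constant $C$ with the following property. Let $j\ge2$, let $1\le h_0\le m$, and suppose that*
$$V:=\frac{h_0(m+1-h_0)}{m+1}\ge CL .$$
*Then there is a holomorphic function $\tilde\Lambda$ on the disc $|z|<V/(CL)$ such that $|\tilde\Lambda|\le15$ and*
$$|\tilde\Lambda(z)-\Lambda_j(h_0+z)|\le ne^{-L}\quad\text{for every integer }z\text{ in the disc.}$$

By Lemma 4.11, only $\tilde O(L^2)$ levels need to be evaluated. Together with Lemma 4.10 this gives Theorem 3.2.

## 5 Conclusions

For any fixed number of classes, exact attribution in plurality-voting ensembles costs no more than reading the votes, up to a constant factor. For an unrestricted number of classes, the same holds for Shapley values to $n^{1/11}$ bits, and for exact Banzhaf values up to a factor $\log^2\ell$.

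## References

1. W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
2. D. V. Chudnovsky and G. V. Chudnovsky. Approximations and complex multiplication according to Ramanujan. In *Ramanujan Revisited*, 1988.
3. J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, 3rd ed., 2013.
4. N. Kakimura and Y. Terai. Computing power indices in weighted majority games with formal power series. arXiv:2511.14995.
5. T. Koyama and A. Takemura. Calculation of orthant probabilities by the holonomic gradient method. arXiv:1211.6822.
6. Z. Lyu and L. Peng. Exact and certified Data Shapley for weighted nearest neighbor regression. arXiv:2607.11956.
7. M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet and S. L. Chau. QuadraSHAP: ε-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.
8. G. Owen. Multilinear extensions of games. *Management Sci.* 18, 1972; Multilinear extensions and the Banzhaf value. *Naval Res. Logist. Quart.* 22, 1975.
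9. I. Sarpe, T. Georgakopoulos and A. Gionis. Exact power indices for plurality-voting ensembles. NeurIPS 2026; extended version arXiv:2610.17980.
10. S. Ueda, M. Kitaki, A. Iwasaki and M. Yokoo. Concise characteristic function representations in coalitional games based on agent types. IJCAI 2011.
11. R. Wettenstein, R. Mitchell and P. Yu. Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497.
12. D. Zeilberger. A holonomic systems approach to special functions identities. *J. Comput. Appl. Math.* 32, 1990.

## Limitations

- When $\ell$ is much larger than $\log n$, our worst-case bound for *exact* Shapley values is still roughly quadratic. It improves the best bound of [9] only by a factor $\log\ell$. A subquadratic exact algorithm for this range remains open.
- Theorem 3.2 assumes exact arithmetic, and its constants are large. We report no experiments.
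- The linear-time Shapley algorithms require unweighted votes.

## A Background

**Multilinear extension [8].** Let $\bar v(p_1,\dots,p_n)=\mathbb Ev(S)$, where $S$ contains each player $i$ independently with probability $p_i$. Then
$$\beta_i=\partial_i\bar v(\tfrac12,\dots,\tfrac12),\qquad \phi_i=\int_0^1\partial_i\bar v(p,\dots,p)\,dp .$$
If all voters for label $j$ share one variable, the chain rule shows that the same formulas give $n_j\beta_{(j)}$ and $n_j\phi_{(j)}$. We also use *efficiency*: $\sum_i\phi_i=v([n])-v(\emptyset)$.

**Gradients [1].** A straight-line program of length $s$ for a polynomial yields, by reverse-mode differentiation, a program of length $O(s)$ for all its first partial derivatives.

**Interpolation.** We use a standard estimate.

**Lemma A.1.** *Let $f$ be holomorphic with $|f|\le B$ on $|z-u|<8w$. Let $Q$ be a polynomial of degree at most $s$ with $|Q-f|\le B8^{-s}$ at the points $u+iw/s$, $0\le i\le s$. Then $|Q-f|\le3B4^{-s}$ on $[u,u+w]$.*

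*Proof.* By Cauchy's estimates, the degree-$s$ Taylor polynomial $P$ of $f$ at $u$ is within $B8^{-s}$ of $f$ on the interval. Thus $|Q-P|\le2B8^{-s}$ at the nodes. For $y\in[0,s]$ we have $\prod_{k\ne i}|y-k|\le s!$, so the $i$-th Lagrange basis polynomial is bounded by $\binom si$ on the interval. Hence $|Q-P|\le2^s\cdot2B8^{-s}$. ∎

We call $|z-u|<8w$ the *disc* of $[u,u+w]$. The interval is a *cell* for $f$ if $f$ is holomorphic and $O(n)$ on its disc. For $L\ge\max\{1,\ln n\}$, Lemma A.1 integrates $f$ within $2^{-L}$ over non-overlapping cells in $[0,1]$. It uses $O(L)$ samples per cell, each with error at most $2^{-cL}$ for a constant $c$. The weights of the rule are computed once, in time $O(L^3)$.

## B Proofs of main results

### B.1 Proofs of Section 4.1

**Proof of Lemma 4.1.** If $x_1=0$, then $v(x)=0$. Let $x_1=h\ge1$. Labels outside $J_h$ always have $x_k<h$. The product in (1) vanishes if some $x_k>h$. Otherwise it equals $t^{|\mathcal M(x)|-1}$, whose integral is $1/|\mathcal M(x)|$.

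Now let $x_k\sim\mathrm{Bin}(n_k,p_k)$ independently. The $k$-th factor has mean $1-\tau_k$ evaluated at $p_k$, and $\tau_k=0$ for $k\notin J_h$. Differentiating in $p_j$ and integrating along the diagonal gives $-\Lambda_j(h)$. Linearity and efficiency give (2). ∎

**Proof of Theorem 4.2.**

*Banzhaf values.* With independent $X_k\sim\mathrm{Bin}(n_k,p_k)$, equation (1) gives
$$\bar v=\sum_{h\ge1}\Pr[X_1=h]\int_0^1\prod_{k\in J_h-1}\big(\Pr[X_k<h]+t\Pr[X_k=h]\big)\,dt.\tag{6}$$
All these probabilities take $O(n)$ operations in total, using the powers of $p_k$ and $1-p_k$ and prefix sums. A balanced product tree expands the $h$-th product in $O(|J_h|\log^2\ell)$ operations, and we integrate it term by term. Since $\sum_h|J_h|=n$, the program has length $O(n\log^2\ell)$. Its gradient at $(\frac12,\dots,\frac12)$ gives all $n_j\beta_{(j)}$.

*Shapley values.* Fix $h\le n_1$. Put $J=J_h-1$ (that is, $J_h$ without label $1$), $K_h=|J|$, $N=\sum_{k\in J_h}n_k$ and $u=p/(1-p)$. For $j\notin J$ we have $\Lambda_j(h)=0$. For $k\in J$ let
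$$f_k=\sum_{q<h}\binom{n_k}qu^q+t\binom{n_k}hu^h,\qquad \dot f_k=(1-t)\,h\binom{n_k}hu^{h-1}+t\,(h+1)\binom{n_k}{h+1}u^h .$$
Then $1-\tau_k=(1-p)^{n_k}f_k$ and $\partial_p\tau_k=(1-p)^{n_k-1}\dot f_k$. By the beta integral,
$$\Lambda_j(h)=\mathcal L\Big(\dot f_j\prod_{k\in J-j}f_k\Big),\qquad \mathcal L(t^su^q)=\binom{n_1}h\frac{(q+h)!\,(N-1-q-h)!}{(s+1)\,N!},$$
where $\mathcal L$ is linear. Only monomials with $q+h<N$ occur, and we set $\mathcal L=0$ on the others.

Consider $\Psi=\mathcal L(\prod_{k\in J}g_k)$ as a function of the coefficients of polynomials $g_k$ of degree at most $1$ in $t$ and at most $h$ in $u$. In a balanced product tree, a node with $a$ leaves has $O(ha^2)$ coefficients. It costs $O(ha^2\log n)$ by Kronecker substitution [3]. The total cost of a layer decreases geometrically with its depth, so $\Psi$ and its gradient cost $O(hK_h^2\log n)$.

The function $\Psi$ is linear in $g_j$. Hence $\Lambda_j(h)$ is the inner product of the coefficients of $\dot f_j$ with the gradient in $g_j$, evaluated at $(f_k)_k$. Finally, $hK_h\le n$ and $\sum_hK_h\le n$, so all levels together cost $O(n^2\log n)$. ∎

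**Proof of Corollary 4.3.** Give each classifier its own variable $p_i$. Let $X_k$ be the weight of the coalition's votes for $k$, and let $J_h$ be the set of labels of total weight at least $h$. Equation (6) still holds, and $\sum_h|J_h|=W$.

The law of $X_k$ is the coefficient list of $\prod_i(1-p_i+p_iy^{w_i})$, where $i$ ranges over the voters for $k$ and $w_i$ is the weight of $i$. Product trees compute all these laws, and then (6), in $O(W\log^2W)$ operations. One gradient gives the Banzhaf values.

Each $\partial_i\bar v(p,\dots,p)$ has degree less than $n$. So $n$ gradients and an $n$-point interpolatory rule give the Shapley values exactly. The weights of the rule solve a Vandermonde system, which takes time $O(n^2)$. ∎

### B.2 Proofs of Section 4.2

**Proof of Lemma 4.4.** Write each factor of (1) as $\mathbf 1[x_k\le h]-(1-t)\mathbf 1[x_k=h]$ and expand. Choosing the second term exactly for $k\in T-1$ gives $(-(1-t))^{|T|-1}\mathbf 1_{F_T(c^h)}$. Now integrate over $t$. ∎

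**Proof of Lemma 4.5.** The path uses the edge from $x$ to $x+e_j$ with probability
$$\pi(x)\frac{n_j-x_j}{n-|x|}=\pi(x+e_j)\frac{x_j+1}{|x|+1}.\tag{7}$$
The left side of (3) is the total probability of the edges in direction $j$ that enter $F_T(c)$, minus that of the edges in direction $j$ that leave it.

An edge in direction $j$ ending in $F_T(c)$ starts outside it exactly when $j\in T$. By the right side of (7), these edges have total probability $c_j\mathrm{In}_T(c)$.

An edge in direction $j$ starting at $x\in F_T(c)$ leaves it exactly when $x_j=c_j$, that is, when $x\in F_{T+j}(c)$. By the left side of (7), these edges have total probability $r_j\mathrm{Out}_{T+j}(c)$. This also holds when $r_j=0$, since there are then no such edges. This proves (3).

If $r_T>0$, then neither $0$ nor $\mathbf n$ lies in $F_T(c)$. By efficiency, (3) sums to zero over $j$, which is (4). ∎

**Proof of Lemma 4.6.** If $i\in T$, then $F_T(c')=F_T(c)+e_i$, and we sum (7) with $j=i$ over $x\in F_T(c)$. If $i\notin T$, then $F_T(c')$ is the disjoint union of $F_T(c)$ and $F_{T+i}(c')$. ∎

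**Proof of Theorem 4.7.** At $c=e_1$ every face equals $\{e_1\}$, so $\mathrm{In}_T=n_1/n$. By (4) and (5), the algorithm holds the correct flows at every corner it visits. After step 2(a) the corner is $c^h$. Step 2(b) then adds $n_j\phi_{(j)}(v_h)$ to $y_j$, by Lemma 4.4 and (3). There are at most $n$ corners and $n$ levels, and each costs $O(\ell2^\ell)$.

For the bit bound we use binary splitting [2]. Each step acts linearly on the vector of all stored flows and all $y_j$. It consists of $2^{O(\ell)}$ additions, subtractions, and multiplications or divisions by integers at most $n$. These integers depend only on $\mathbf n$ and the corner. So each step is an integer matrix divided by an integer, with dimension $2^{O(\ell)}$ and entries of $2^{O(\ell)}\log n$ bits.

Multiply the $O(n)$ matrices, and their denominators, along a balanced tree. With fast integer multiplication [3], each of the $O(\log n)$ layers costs $2^{O(\ell)}n\log^{O(1)}n$ bit operations. ∎

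Theorems 4.2 and 4.7 together prove **Theorem 3.1**.

**Proof of Corollary 4.8.** For $h>s$, the remaining labels lie outside $J_h$, so deleting them does not change $\Lambda_j(h)$. Run Algorithm 1 on the $k$ labels and accumulate only these levels. For $h\le s$, use the proof of Theorem 4.2. There $hK_h$ and $\sum_{h\le s}K_h$ are both $O(ks)$. Conclude with (2). ∎

### B.3 Proofs of Section 4.3

**Proof of Lemma 4.9.** Put $\theta=1/(20\Gamma)$. Let $\eta\in[0,1]$ be a random variable with mean $\tau>0$. Jensen's inequality under the probability measure with density $\eta/\tau$ gives
$$\mathbb E[\eta e^{\theta Y}]\le\tau\,(e^\Gamma/\tau)^\theta .\tag{8}$$
If $\tau\ge1/n$, the right side is at most $e^{0.1}\tau<1.11\tau$. Since $|e^\Delta-1|\le e^{\theta Y}-1$, we then have $|\mathbb E[\eta e^\Delta]-\tau|\le0.11\tau$. Taking $\eta=1$ gives $|\mathbb Ee^\Delta-1|\le0.11$ and $\mathbb E|e^\Delta|\le1.11$, which proves the first claims.

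Now take $\eta=1-\chi$, so that $\mathbb E[\rho\chi]=1-\mathbb E[\rho\eta]$. The case $\tau=0$ is trivial.

If $\tau\ge1/n$, then $\mathbb E[\rho\eta]=\tau\zeta$ with $|\zeta-1|\le0.22/0.89<1$. Hence
$$|1-\tau\zeta|\le(1-\tau)+\tau|1-\zeta|\le1 .$$
If $\tau<1/n$, the right side of (8) is at most $1.11/n$, because it increases with $\tau$. Hence $|\mathbb E[\rho\eta]|\le2/n$. ∎

The next two proofs use a probabilistic reading of $\Lambda_j(h)$ and a binomial tail bound.

**Arrival times.** Give the classifiers independent uniform arrival times in $[0,1]$. Let $Z_{k,h}$ be the time of the $h$-th vote for label $k$, or $\infty$ if $h>n_k$. Its distribution function on $[0,1]$ is $G_{n_k,h}$.

Draw $t$ uniformly from $[0,1]$. Independently for each $k\ge2$, put $Z_k=Z_{k,h+1}$ with probability $t$, and $Z_k=Z_{k,h}$ otherwise. Given $t$, the distribution function of $Z_k$ is $\tau_k$. Therefore $\Lambda_j(h)=\Pr[\mathcal E]$, where
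$$\mathcal E=\{Z_{1,h}<Z_j<Z_{1,h+1},\ \text{ and }Z_j<Z_k\text{ for all }k\ne1,j\},$$
and the integration variable $p$ is the value of $Z_j$. Let $*$ be a label with $n_*=m$. Whether $*$ is $1$, $j$ or another label, on $\mathcal E$ we have
$$\max\{Z_{1,h},Z_{j,h}\}\le Z_j\le Z_{*,h+1}.\tag{9}$$

**Tail bound.** Let $X\sim\mathrm{Bin}(a,p)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{\lambda(X-ap)}\le e^{\lambda^2ap(1-p)}\qquad(|\lambda|\le1).\tag{10}$$
Put $\omega_a(p)=2\sqrt{L(ap(1-p)+L)}$. Markov's inequality with $\lambda=\pm2L/\omega_a(p)$ gives
$$\Pr[\pm(X-ap)\ge\omega_a(p)]\le e^{-L}.\tag{11}$$

**Lemma B.1.** *Let $1\le h\le a\le n$. In time $\tilde O(\sqrt L)$ one can find $\tilde O(\sqrt L)$ non-overlapping intervals in $[0,1]$ with the following properties.*

*(a) Their union contains an interval $[p_-,p_+]$ such that $G_{a,h}(p_-)\le e^{-L}$, and either $p_+=1$ or $\Pr[\mathrm{Bin}(a,p_+)\le h]\le e^{-L}$.*

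*(b) For all $a'\le a$ and all $[0,1]$-valued functions $\chi$, the polynomial $p\mapsto\mathbb E\chi(\mathrm{Bin}(a',p))$ has modulus at most $(1+2/n)^{a'}$ on their discs.*

*Proof.* The function $\omega_a$ is concave, so $\{p\in[0,1]:|ap-h|\le\omega_a(p)\}$ is an interval $[p_-,p_+]$ containing $h/a$. By (11), its endpoints satisfy (a).

The bound in (b) holds at a complex point $p'$ in each of two cases.

The first case is $|p'-p|\le1/n$ for some $p\in[0,1]$. Then $|p'|+|1-p'|\le1+2/n$, and the binomial theorem applies.

For the second case, let $p\in(0,1)$, $\sigma=\sqrt{1+ap(1-p)}$ and $\Gamma=2+\ln n$, and suppose that
$$|p'-p|\le\frac{p(1-p)}{40\,\Gamma\sigma}.\tag{12}$$
Then $z=\log\frac{p'}p-\log\frac{1-p'}{1-p}$ satisfies $|z|\le2|p'-p|/(p(1-p))\le1/(20\Gamma\sigma)$. For $X\sim\mathrm{Bin}(a',p)$, take $Y=|X-a'p|/\sigma$ and $\Delta=z(X-a'p)$. By (10), $\mathbb Ee^Y\le2e\le e^\Gamma$. Reweighting by $\rho$ replaces $p$ with $p'$ in the binomial weights, so Lemma 4.9 gives the bound when $a'\ge1$. The case $a'=0$ is trivial.

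Let $i_0=\lceil\log_2(8n)\rceil$. Take the two end intervals of $[0,1]$ of length $2^{-i_0}$. Their discs fall under the first case.

For $1\le i<i_0$, consider each of the two ranges where $2^{-i-1}\le\min\{p,1-p\}\le2^{-i}$, and put $\mu=a2^{-i}$. Divide the range into equal pieces of length $\Theta(2^{-i}/(\Gamma\sqrt{1+\mu}))$, short enough that their discs satisfy (12). Keep the pieces within distance $2\sqrt{L(\mu+L)}/a$ of $h/a$. They cover the part of $[p_-,p_+]$ in the range. Their number is
$$O\Big(1+\Gamma\sqrt{1+\mu}\,\min\big\{1,\sqrt{L(\mu+L)}/\mu\big\}\Big)=O(\Gamma\sqrt L),$$
as one sees separately for $\mu\le L$ and $\mu>L$. Roots and logarithms are needed only up to constant factors, so they can be rounded up to powers of two. ∎

**Proof of Lemma 4.10.** We use Lemma A.1 in three nested stages. Each stage raises the required precision by a constant factor, so all precisions are $O(L)$.

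*Binomial tails.* For $1\le h\le a$, we have $G'_{a,h}(p)=a\Pr[\mathrm{Bin}(a-1,p)=h-1]$. It can be evaluated exactly in time $O(\log n)$, using the factorial table and repeated squaring. By Lemma B.1(b), the intervals of that lemma are cells for $G'_{a,h}$, also when truncated on the right. By (a), the mass outside them is at most $2e^{-L}$. So $G_{a,h}(p)=\int_0^pG'_{a,h}$ can be computed to $O(L)$ bits in time $\tilde O(L^{3/2})$. For $h>a$ it is zero.

*The integral over $t$.* Fix $p\in[0,1]$. Compute the at most $2d$ tails occurring in the $\tau_k$, and clip them to $[0,1]$. The other two factors of $H_j$ are exact and bounded by $1$ and $n$. An error $\varepsilon$ in the tails therefore changes $H_j$ by at most $n^2\varepsilon$. For each $t$, repeated squaring and prefix and suffix products give all $H_j(p,t)$ in time $\tilde O(d)$.

Each $1-\tau_k$ is linear in $t$, with nonnegative coefficients of sum at most $1$. For complex $|t|\le1+1/n$ we also have $|\partial_p\tau_j|\le4n$, and hence $|H_j|\le4en$. Starting at $u=0$, take successive intervals $[u,u+w]$ with
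$$w=\min\{(1+1/n-u)/8,\ 1-u\}.$$
These are $O(\log n)$ cells covering $[0,1]$. So all integrals $\int_0^1H_j(p,t)\,dt$ take time $\tilde O(dL^{3/2})$, including the tails.

*The integral over $p$.* Apply Lemma B.1 with $a=m$. For $t\in[0,1]$, the polynomial $H_j/n_j$ is a product of polynomials of the form in (b), with $n-1$ trials in total. Thus $|H_j|\le e^2n$ on the discs, and the intervals are cells for $\int_0^1H_j\,dt$. By (9), property (a) and $G_{n_1,h}\le G_{m,h}$,
$$\Pr\big[\mathcal E,\ Z_j\notin[p_-,p_+]\big]\le2e^{-L}.$$
So $\tilde O(L^{3/2})$ values of $p$ suffice, and the total time is $\tilde O(dL^3)$. ∎

**Proof of Lemma 4.11.** Put $M=m+1$ and $\alpha=h_0/M$. Then $V=M\alpha(1-\alpha)$ and
$$V\le\min\{h_0,M-h_0\}\le2V .$$
Put $\gamma=17\sqrt{LV}$ and take $C\ge204^2$, so that $\gamma\le V/12$. Let $\delta_k=\alpha(m-n_k)$. Call label $k$ *weak* if $\delta_k>16\sqrt{LV}$. The label $*$ is not weak.

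*Step 1: weak labels can be dropped.* Let $h$ be an integer with $|h-h_0|\le V/2$. Put $\omega=4\sqrt{LV}$ and $p^\circ=(h+\omega)/m$. Since $\omega+1\le V/2$, we have $\alpha/2\le p^\circ\le1$ and
$$mp^\circ(1-p^\circ)\le\min\{h_0,M-h_0\}+V\le3V.$$
Hence $\omega_a(p^\circ)\le\omega$ for all $a\le m$. For a weak label $k$,
$$n_kp^\circ\le h+\omega-\delta_k/2\le h-\omega .$$
By (11) and a union bound, with probability at least $1-ne^{-L}$,
$$Z_{*,h+1}\le p^\circ<Z_{k,h}\quad\text{for all weak }k.\tag{13}$$

If $1$ or $j$ is weak, then (9) contradicts (13). So $\Lambda_j(h)\le ne^{-L}$, and $\tilde\Lambda=0$ works.

Otherwise, let $\mathcal E'$ be $\mathcal E$ without the conditions on weak labels. Inequality (9) still holds on $\mathcal E'$, so $\mathcal E$ and $\mathcal E'$ agree whenever (13) holds. It remains to continue $\Pr[\mathcal E']$ analytically in $h$.

*Step 2: a change of variable that moves with $h$.* Let $k$ be a label that is not weak. Put $A=n_k+1$ and $\delta=\delta_k$. Then
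$$m-n_k=(M-h_0)\,\delta/V\le(M-h_0)/12 .$$
So $n_k-h_0\ge\frac{11}{12}V-1\ge V/2+1$, which gives $h+1\le n_k$. For $\epsilon\in\{0,1\}$, the time $Z_{k,h+\epsilon}$ therefore has the law $\mathrm{Beta}(h+\epsilon,A-h-\epsilon)$.

Apply to all arrival times the increasing map
$$p\mapsto\xi=\log\frac p{1-p}-\log\frac h{M-h}.$$
This does not change $\mathcal E'$. The image of $Z_{k,h+\epsilon}$ has density proportional to
$$e^{(h+\epsilon)\xi}\Big(1+\frac hM(e^\xi-1)\Big)^{-A}.$$
Define the following functions of $\xi\in\mathbb R$:
$$D=1+\alpha(e^\xi-1),\qquad \kappa=\frac{e^\xi-1}D,\qquad R=M\log D-h_0\xi .$$
With $h=h_0+z$, the unnormalized density equals $e^{\psi+\Delta_z}$, where
$$\psi=-\frac AMR+(\delta+\epsilon)\xi,\qquad \Delta_z=z\xi-A\log\Big(1+\frac{z\kappa}M\Big).$$
We will use $\delta+\epsilon\le\gamma$ and $0\le1-A/M=\delta/h_0\le\gamma/V\le1/12$.

*Step 3: estimates for $\kappa$ and $R$.* We have $R(0)=0$ and $R'=V\kappa$, and $\kappa$ has the sign of $\xi$. Moreover $-1/(1-\alpha)<\kappa<1/\alpha$, and
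$$\kappa'=\frac{e^\xi}{D^2}=1+\kappa\big(1-2\alpha-\alpha(1-\alpha)\kappa\big).$$
The last bracket lies in $(-\alpha,1-\alpha)$, so $|\kappa'-1|\le|\kappa|$. Also $D^2\ge4\alpha(1-\alpha)e^\xi$, so $0<\kappa'\le M/(4V)$. The range of $\kappa$, and integration of $\kappa'-1$ and $2\kappa\kappa'$ from $0$ to $\xi$, give
$$|\kappa|\le\frac MV,\qquad|\kappa-\xi|\le\frac RV,\qquad\kappa^2\le\frac{MR}{2V^2}.\tag{14}$$

Since $D$ lies between $1$ and $e^\xi$, we have $1-e^{-|\xi|}\le|\kappa|\le e^{|\xi|}-1$. Integrating gives
$$R\ge\frac V3\min\{\xi^2,|\xi|\}\ \text{ for all }\xi,\qquad R\le V\xi^2\ \text{ for }|\xi|\le1.\tag{15}$$
It follows that
$$\gamma|\xi|\le R/4+867L.\tag{16}$$
For $|\xi|\ge1$ this uses $\gamma\le V/12$. For $|\xi|\le1$ it uses $\gamma|\xi|\le V\xi^2/12+3\gamma^2/V$.

*Step 4: the hypotheses of Lemma 4.9.* Let $\xi$ have density proportional to $e^\psi$, and put $Y=R/2+L$. By (16),
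$$-\tfrac54R-867L\le\psi\le-\tfrac23R+867L .$$
By (15), the range $|\xi|\le V^{-1/2}$ gives $\int e^\psi\ge e^{-O(L)}V^{-1/2}$. Also by (15),
$$\int e^{\psi+Y}\le e^{O(L)}\int e^{-R/6}\le e^{O(L)}V^{-1/2}.$$
So $\mathbb Ee^Y\le e^\Gamma$ with $\Gamma=C_1L$, for an absolute constant $C_1\ge1$.

For complex $|z|\le V/2$, (14) gives $|z\kappa/M|\le1/2$. We use $|\log(1+y)-y|\le|y|^2$ for $|y|\le1/2$, and then (14) and (16):
$$|\Delta_z|\le|z|\Big(|\xi-\kappa|+\Big(1-\frac AM\Big)|\xi|\Big)+\frac{|z|^2\kappa^2}M\le\frac{|z|}V\Big(\frac32R+867L\Big)\le867\,\frac{|z|}V\,Y.$$
Take $C\ge20\cdot867\,C_1$ as well. Then Lemma 4.9 applies with $\Delta=\Delta_z$ whenever $|z|<V/(CL)$.

*Step 5: the continuation.* On this disc, let
$$g_{k,\epsilon}(z,\xi)=\frac{e^{\psi+\Delta_z}}{\int e^{\psi+\Delta_z}},\qquad g_k=(1-t)g_{k,0}+tg_{k,1},\qquad S_{k,\epsilon}(z,\xi)=\int_\xi^\infty g_{k,\epsilon},$$
and put $S_k=(1-t)S_{k,0}+tS_{k,1}$. Define
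$$\tilde\Lambda(z)=\int_0^1\!\!\int_{\mathbb R}(S_{1,1}-S_{1,0})\;g_j\prod_{\substack{k\ne1,j\\k\text{ not weak}}}S_k\;d\xi\,dt .$$

Lemma 4.9 gives $|S_{k,\epsilon}|\le1+2/n$, and its proof gives $\int|g_j|\le1.11/0.89$. The difference $S_{1,1}-S_{1,0}$ has modulus at most $2(1+2/n)$. To get the stated constant, apply Lemma 4.9 with $2n$ in place of $n$; this is allowed after doubling $C_1$. Then each $S$ is bounded by $1+1/n$, and
$$|\tilde\Lambda|\le2\cdot\frac{1.11}{0.89}\cdot(1+1/n)^{n}<15 .$$

The bound $|\rho|\le2e^Y$ supplies an integrable majorant independent of $z$, so all these integrals are holomorphic in $z$. For integer $z$, Step 2 shows that $\tilde\Lambda(z)=\Pr[\mathcal E']$ at level $h_0+z$. Step 1 completes the proof. ∎

**Proof of Theorem 3.2.** Put $L_0=b+1+\lceil4\log_2n\rceil$, $s=L_0+3$ and $L=4s$. Then $ne^{-L}\le8^{-s}$ and $2^{-L}\le8^{-s}$.

*Algorithm.* Start at $h_0=1$ and repeat the following while $h_0\le n_1$. With $V$ as in Lemma 4.11, let $w$ be the largest multiple of $s$ such that
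$$0\le w\le\min\{V/(8CL),\ n_1-h_0\}.$$

- If $w=0$, evaluate level $h_0$ by Lemma 4.10 and increase $h_0$ by one.
- If $w>0$, evaluate the levels $h_0+iw/s$ for $0\le i\le s$. For each distinct $n_j$, sum the interpolating polynomial over the block $h_0,\dots,h_0+w-1$. This takes $O(s^2)$ operations using power sums. Increase $h_0$ by $w$.

Insert the resulting sums in (2).

*Error.* If $w>0$, then $V\ge CL$ and $8w\le V/(CL)$. Lemmas 4.11 and A.1 show that the interpolant is within $45\cdot4^{-s}+8^{-s}\le2^{-L_0}$ of $\Lambda_j$ at every level of the block. By (2), every Shapley value has additive error at most $n^22^{-L_0}\le2^{-b}/(2n^2)$.

A correct classifier has nonnegative marginal contributions, and contributes $1$ when it comes first. So $\phi_{(1)}\ge1/n$. An incorrect classifier has nonpositive marginal contributions, and contributes $-1/2$ when it comes second, after a correct one. So $|\phi_{(j)}|\ge1/(2n^2)$. The relative error is therefore at most $2^{-b}$. Since $|\phi_i|\le1$, averaging over $\mathcal D$ gives additive error at most $2^{-b}$.

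*Time.* The case $w=0$ requires $V<8CLs$ or $n_1-h_0<s$, so it occurs $O(L^2)$ times. At most one block is limited by $n_1-h_0$. Every other block has
$$w\ge\frac{\min\{h_0,\ m+1-h_0\}}{32CL}.$$
Such a block multiplies $h_0$ by $1+\Omega(1/L)$, or multiplies $m+1-h_0$ by $1-\Omega(1/L)$. Hence there are $O(L\log n)$ blocks.

In total, $\tilde O(L^2)$ levels are evaluated, each in time $\tilde O(dL^3)$. The cost per profile is $\tilde O(dL^5)=\tilde O(db^5)$. For $b\le n^{1/11}$ it is $\tilde O(n^{21/22})=O(n)$. ∎

## C Pseudocode

**Algorithm 1.** *Exact Shapley values of a profile $\mathbf n$.* All sets $T$ contain label $1$, and $r=\mathbf n-c$ throughout.

*Procedure* Balance. For all $T$ in order of decreasing size, set $\mathrm{Out}_T\leftarrow0$ if $r_T=0$, and otherwise compute $\mathrm{Out}_T$ from (4).

1. Set $c\leftarrow e_1$, $\mathrm{In}_T\leftarrow n_1/n$ for all $T$, and $y_j\leftarrow0$ for all $j$. Call Balance.
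2. For $h=1,\dots,n_1$:
   - (a) For each $i$ with $c_i<\min\{h,n_i\}$: update $\mathrm{In}_T$ by (5), first for the sets containing $i$ and then for the others; increase $c_i$ by one; call Balance.
   - (b) For each $T\subseteq J_h$ and each label $j$, set
$$y_j\leftarrow y_j+\frac{(-1)^{|T|-1}}{|T|}\Big(\mathbf 1[j\in T]\,c_j\,\mathrm{In}_T-r_j\,\mathrm{Out}_{T+j}\Big).$$
3. Return $\phi_{(j)}=y_j/n_j$ for all $j$.
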